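\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ec}[2]{\mathbb{E}_{#1}\!\left[#2\right]}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Finf}{F_{\mathsf{inf}}}
\DeclareMathOperator{\sign}{sign}

\title{A Random-Time Proof of Convergence\\ for Discrete Parameter Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training with integer-valued updates avoids the need to round real-valued ones.
Wilson, Zanasi and Constantinides proved a convergence theorem for such schemes by way of the descent lemma, two one-step propositions and a recursion for the expected loss.
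We prove the same theorem, with the same constants, by looking at the path through the iterates at a single random time.
The argument is a chain of four inequalities, one for each hypothesis, and needs no auxiliary lemma.
We also apply it to their multinomial update, correcting the bound stated for it, and give a scheme for which the theorem holds with equality.
\end{abstract}

\section{Introduction}
\label{section:introduction}
Low-precision arithmetic reduces the cost of training large models, and is usually obtained by rounding real-valued quantities~\cite{hubara}.
Wilson, Zanasi and Constantinides~\cite{wzc} study updates that are integer-valued to begin with.
Their main theorem bounds the average squared gradient over $K$ steps by a term of order $1/K$ plus a constant `noise floor'.

Their proof adapts that of Bottou, Curtis and Nocedal~\cite[Theorem 4.8]{bcn}, and works one step at a time.
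It quotes the descent lemma (the quadratic upper bound for a smooth function), derives two propositions about the conditional change in loss, turns these into a recursion for the expected loss, and sums the recursion.
Here we treat the whole run at once.
We join the iterates by straight segments and ask how fast the loss is falling at a uniformly random time.
The mean rate is at most the initial loss gap divided by $K$, and the hypotheses bound it from below in terms of the average squared gradient.
Comparing the two bounds gives the theorem.

The closest earlier argument is that of Ghadimi and Lan~\cite[Theorem 2.1]{gl} for unbiased stochastic gradients.
They sum the descent lemma, take expectations, and at the end read the result as a bound at a random \emph{iterate}.
Expressing a change in loss by the gradient at a random \emph{point of a segment} is a device of Zhang et al.~\cite{zhang} and Cutkosky, Mehta and Orabona~\cite{cmo}, whose algorithms for non-smooth problems query the gradient at that point.
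Time averages of an interpolated process are also used for Langevin sampling~\cite{langevin}.
We merge the random iterate and the random point into one random time, chosen at the start of the proof and used only in the analysis.

The gain is one of economy, since the earlier proofs are elementary and rest on the same estimates.
One use of the fundamental theorem of calculus does the work of both the integration in the descent lemma and the telescoping sum.
The one-step propositions and the recursion are then not needed.

Section~\ref{section:convergence} states the theorem and gives its complete proof.
The remaining sections are complements: Section~\ref{section:multinomial} treats the multinomial update, and Section~\ref{section:sharp} shows that the constants are best possible.

\section{Discrete Updates and their Convergence at a Random Time}
\label{section:convergence}
We first recall the setting of~\cite[Section 2]{wzc}.

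\begin{definition}[Discrete update]
\label{definition:update}
Given a starting point $w_1\in\Real^d$, random variables $\xi_k$ and a measurable function $\bar g$ with values in $\Int^d$, set
\[
  w_{k+1}=w_k-g_k, \qquad g_k:=\bar g(w_k,\xi_k).
\]
We write $\mathbb{E}_{\xi_k}$ for expectation conditional on $\xi_1,\dots,\xi_{k-1}$.
\end{definition}

There is one assumption on the objective and one on the update.

\begin{assumption}[Smoothness]
\label{assumption:smooth}
The objective $F:\Real^d\to\Real$ is of class $C^1$, and for some $L>0$,
\[
  \norm{\nabla F(x)-\nabla F(y)}_2\le L\norm{x-y}_2 \qquad\text{for all } x,y\in\Real^d.
\]
\end{assumption}

\begin{assumption}[Lower bound and moments]
\label{assumption:update}
There are learning rates $\alpha_k$ and constants $\Finf\in\Real$, $\mu>0$, $M\ge0$, $M_G>0$ such that, for every $k$:
\begin{enumerate}[label=(\alph*)]
\item $F(w_k)\ge\Finf$;
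\item the update satisfies
\begin{align}
  \nabla F(w_k)^T\Ec{\xi_k}{g_k} &\ge \alpha_k\mu\norm{\nabla F(w_k)}_2^2, \label{equation:first}\\
  \Ec{\xi_k}{\norm{g_k}_2^2} &\le \alpha_kM+\alpha_k^2M_G\norm{\nabla F(w_k)}_2^2. \label{equation:second}
\end{align}
\end{enumerate}
\end{assumption}

In~\cite{wzc}, condition (a) is imposed on an open set containing the iterates; we need it only at the iterates.
Their main theorem is the following.

\begin{proposition}
\label{proposition:main}
Let Assumptions~\ref{assumption:smooth} and~\ref{assumption:update} hold with $\alpha_k=\bar\alpha$ for all $k$, where $0<\bar\alpha\le\mu/(LM_G)$.
For every $K\ge1$,
\[
  G:=\E{\frac1K\sum_{k=1}^K\norm{\nabla F(w_k)}_2^2}
  \;\le\;\frac{2(F(w_1)-\Finf)}{K\mu\bar\alpha}+\frac{LM}{\mu},
\]
and the right-hand side tends to $LM/\mu$ as $K\to\infty$.
\end{proposition}

\begin{proof}
Join the iterates by the path $\gamma(k+s):=w_k-sg_k$, for $0\le s\le1$.
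Independently of the run, draw a uniform time in $[1,K+1)$, with integer part $\tau$ and fractional part $U$; these two parts are uniform and independent.
Put $w:=w_\tau$ and $g:=g_\tau$, so that $G=\mathbb{E}\norm{\nabla F(w)}_2^2$.

At this time, the continuous, piecewise $C^1$ function $F\circ\gamma$ is falling at rate $\nabla F(w-Ug)^Tg$.
For each fixed run, the mean of this rate is $(F(w_1)-F(w_{K+1}))/K$, by the fundamental theorem of calculus.
Hence
\begin{align*}
  \frac{F(w_1)-\Finf}{K}
  &\ge \E{\nabla F(w-Ug)^Tg}
     \tag{Assumption~\ref{assumption:update}(a)}\\
  &\ge \E{\nabla F(w)^Tg}-L\,\E{U\norm{g}_2^2}
     \tag{Assumption~\ref{assumption:smooth}}\\
  &\ge \bar\alpha\mu G-\tfrac12L\left(\bar\alpha M+\bar\alpha^2M_GG\right)
     \tag{Assumption~\ref{assumption:update}(b)}\\
  &\ge \tfrac12\bar\alpha\,(\mu G-LM).
     \tag{$\bar\alpha LM_G\le\mu$}
\end{align*}
The second line uses Cauchy--Schwarz.
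The third averages \eqref{equation:first} and \eqref{equation:second} over the run and over $k$, and uses that $U$ has mean $\frac12$ and is independent of $g$.

All these expectations are finite.
Indeed, if $\nabla F(w_k)$ is square-integrable, as it is for $k=1$, then by \eqref{equation:second} so is $\norm{\nabla F(w_k)}_2+L\norm{g_k}_2$, which bounds the gradient on the whole segment from $w_k$ to $w_{k+1}$.
Solving for $G$ completes the proof.
\end{proof}

The first two lines of the chain involve neither the moment bounds nor the learning rate.
So for any square-integrable updates, Assumptions~\ref{assumption:smooth} and~\ref{assumption:update}(a) alone give
\begin{equation}
  \label{equation:path}
  \E{\nabla F(w)^Tg}\le\frac{F(w_1)-\Finf}{K}+\frac L2\,\E{\norm{g}_2^2}.
\end{equation}

\section{Example: The Multinomial Update}
\label{section:multinomial}
Inequality \eqref{equation:path} applies directly to the zero-inflated multinomial (ZIM) update of~\cite[Section 3]{wzc}.

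\begin{definition}[ZIM update]
\label{definition:zim}
Fix an integer $n\ge1$ and constants $0<r\le1$ and $c>0$.
With $v:=\nabla F(w_k)$, put
\[
  q_i:=\frac{|v_i|+c}{\norm{v}_1+cd}.
\]
Run $n$ independent trials, each selecting coordinate $i$ with probability $rq_i$ and no coordinate with probability $1-r$.
The update $g_k$ has entries $x_i\sign(v_i)$, where $x_i$ counts the selections of $i$.
\end{definition}

As for signSGD~\cite{signsgd}, the natural measure of the gradient here is the $1$-norm.

\begin{proposition}
\label{proposition:zim}
Under Assumptions~\ref{assumption:smooth} and~\ref{assumption:update}(a), the ZIM update satisfies
\[
  \E{\frac1K\sum_{k=1}^K\norm{\nabla F(w_k)}_1}
  \le\frac{d\,(F(w_1)-\Finf)}{Knr}+\frac{Ld}{2}\bigl(1+(n-1)r\bigr).
\]
\end{proposition}
\begin{proof}
The updates are bounded, so \eqref{equation:path} holds.
Insert the two estimates of Proposition~\ref{proposition:moments} (Appendix~\ref{section:lemmas}) and multiply by $d/(nr)$.
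\end{proof}

For this update, \cite[Section 3]{wzc} states the limiting bound $L(\sqrt d\,L+cd)$ on $G$.
Its derivation uses $\norm{\nabla F}_1\le\sqrt d\,L$, which does not follow from Assumption~\ref{assumption:smooth}, and the bound can fail.
To see this, centre a quadratic between the grid points, as in Xu et al.~\cite[Appendix E.2]{xu}: take $F(y)=\frac L2\sum_i(y_i-\frac12)^2$ and $w_1\in\Int^d$.
Every iterate lies in $\Int^d$, so $G\ge L^2d/4$ for all $K$.
For $L=1$, $d=100$ and $c=\frac1{10}$ this gives $G\ge25$, while the stated limit is $20$.
This issue concerns only the example, and does not affect Proposition~\ref{proposition:main}.

\section{Sharpness}
\label{section:sharp}
Finally, we check that none of the four inequalities in the proof has room to spare.

\begin{proposition}
For every $L>0$ and $w_1\in\Int+\frac12$, there are an objective and a discrete update in dimension one for which Proposition~\ref{proposition:main} is an equality for all $K$.
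\end{proposition}
\begin{proof}
Let $F(y)=\frac L2y^2$, let the $\xi_k$ be independent and uniform on $\{-\frac12,\frac12\}$, and let $\bar g(y,\xi)=\lfloor y-\xi\rfloor$.
Then $g_k=w_k-\xi_k$ and $w_{k+1}=\xi_k$, so $\Ec{\xi_k}{g_k}=w_k$ and $\Ec{\xi_k}{g_k^2}=w_k^2+\frac14$.
The hypotheses therefore hold with
\[
  \bar\alpha=1,\qquad \mu=\frac1L,\qquad M=\frac14,\qquad M_G=\frac1{L^2},\qquad \Finf=\frac L8,
\]
and both sides of the bound equal $L^2(w_1^2-\frac14)/K+L^2/4$.
\end{proof}

The open-set form of condition (a) allows any $\Finf<L/8$ in this example.
Letting $\Finf\uparrow L/8$ shows that the constants in both terms are best possible under that form too.

\appendix
\section{A Lemma for Section~\ref{section:multinomial}}
\label{section:lemmas}

\begin{proposition}[Moment estimates for the ZIM update]
\label{proposition:moments}
In the notation of Definition~\ref{definition:zim},
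\[
  v^T\Ec{\xi_k}{g_k}\ge\frac{nr}{d}\norm{v}_1
  \qquad\text{and}\qquad
  \Ec{\xi_k}{\norm{g_k}_2^2}\le nr\bigl(1+(n-1)r\bigr).
\]
\end{proposition}
\begin{proof}
For the first estimate,
\begin{align*}
  v^T\Ec{\xi_k}{g_k}
  &= nr\sum_{i=1}^dq_i|v_i| \tag{$x_i$ has mean $nrq_i$}\\
  &= nr\,\frac{\norm{v}_2^2+c\norm{v}_1}{\norm{v}_1+cd} \tag{Definition of $q$}\\
  &\ge \frac{nr}{d}\norm{v}_1. \tag{$\norm{v}_2^2\ge\norm{v}_1^2/d$}
\end{align*}
For the second, $\norm{g_k}_2\le\sum_ix_i$.
This sum is binomial with parameters $n$ and $r$, so its second moment is $nr(1-r)+n^2r^2=nr(1+(n-1)r)$.
\end{proof}

\end{document}
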